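# Which Priors Are Safe When the Model Is Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before MDL or Bayesian inference can learn a classifier or a regression function, that function has to be turned into a probability distribution. Grünwald's 'entropification' does this with a scale parameter that is learned from the data. For parametric classes, the inferred model converges to one that is *optimal* and *reliable*, however wrong the distribution is. Grünwald asked whether this survives in classes with unboundedly many parameters. Later work gave sufficient conditions and counterexamples.

We give a necessary and sufficient condition. For bounded decisions, the posterior is optimal under all regular data distributions if and only if it is reliable under all of them. Both hold if and only if the prior mass outside the best $N$ small balls decays faster than every power of $N$. The condition is the same for the 0/1, squared, absolute and quantile errors, and it has a counterpart for two-part MDL.

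For binary classification we also determine the rate. Every prior and every code has an effective VC dimension, which bounds the worst-case excess error of the posterior, the Bayes classifier and MDL from above and below. For natural priors and codes on unions of intervals, the rate is of exact order $1/\ln n$.

## 1 INTRODUCTION

MDL and Bayesian methods compare hypotheses by the probability they assign to the data. A decision rule assigns none, so it must be converted first. In Grünwald's *entropification* [8], the code length of the data is made linear in the rule's error, and the slope $\beta$ is learned. Gaussian regression with unknown variance is one instance. Classification with an unknown rate of label noise is another.

Grünwald showed that maximum likelihood in a compact parametric class then has two properties. It is *optimal*: it approaches the best rule in the class. It is also *reliable*: the error that the inferred model announces approaches the error that it makes. His Section 8.1 identifies the key missing result as the analogue for MDL and Bayes with unboundedly many parameters. Grünwald and Langford [9] showed that the analogue can fail. This leaves the question that a user faces: does it hold for *my* prior?

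We answer this question in three theorems.

- **Theorem 1** characterizes the priors for which Bayes is always optimal. They are exactly the priors for which it is always reliable. We call them *light*. Every other prior fails on a distribution that departs from the model only by having two noise levels instead of one.
- **Theorem 2** gives the corresponding characterization of codes for two-part MDL.
- **Theorem 3** gives matching finite-sample bounds for each individual prior or code in binary classification. They depend on the number of nats needed to shatter $d$ points.

The main difficulty is necessity, because we know almost nothing about the hypotheses of an arbitrary prior. A prior that is not light contains, at a cost of $O(m)$ nats, a population of hypotheses spread over $e^m$ separate regions. Under very strong noise all decisions have almost the same expected error, so no member of this population is at a real disadvantage. A sequential argument shows that some members then fit $\Theta(m)$ noisy examples better than the true rule does. Adding easy examples raises the learned $\beta$ until this accidental fit outweighs its cost.

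Sections 2 and 3 give the notation, the problem and earlier work. Section 4 defines lightness and the effective dimension. Sections 5 and 6 contain the conditions and the theorems, and Section 7 discusses their scope. The proofs are in the appendix.

## 2 PRELIMINARIES

Inputs lie in a standard Borel space $\Omega_x$, and outcomes in a space $\Omega_y$ with reference measure $\lambda$. Decisions lie in a compact metric space $\Delta$ with at least two points. We write $|a-b|$ for the distance in $\Delta$ and choose units so that it is at most 1. The class $\mathcal M$ is a measurable space of rules $H:\Omega_x\to\Delta$, with $H(x)$ jointly measurable.

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. from $P^*$. Given an error function $\mathrm{ER}:\Omega_y\times\Delta\to[0,\infty)$, put
$$R(H)=E\,\mathrm{ER}(Y,H(X)),\qquad \hat R(H)=\frac1n\sum_{i=1}^n\mathrm{ER}(Y_i,H(X_i)).$$
For a distribution $\mu$ on $\Omega_x$, let $\|H-H'\|_\mu=\int|H(x)-H'(x)|\,d\mu$. We write $\|\cdot\|_n$ when $\mu$ is the empirical distribution of the inputs. A $\delta$-ball is a closed ball for this distance. Its centre may be any measurable rule.

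**Entropification.** We use the conditional form of the construction in [8]. For $\beta>0$, let
$$p(y\mid a,\beta)=\frac{e^{-\beta\,\mathrm{ER}(y,a)}}{Z(\beta)},\qquad Z(\beta)=\int e^{-\beta\,\mathrm{ER}(y,a)}\,d\lambda(y).$$
We assume that ER is *simple*, meaning that $Z$ does not depend on $a$. The model $(H,\beta)$ says that $Y$ has density $p(\cdot\mid H(X),\beta)$. It therefore announces that the error of $H$ will be
$$\eta(\beta)=-(\ln Z)'(\beta).$$
Under condition C1 below, $\eta$ is a continuous, strictly decreasing map from $(0,\infty)$ onto an interval $(0,r_0)$, where possibly $r_0=\infty$. Let $B$ be its inverse. Note that $B(r)\to\infty$ as $r\downarrow0$.

**Code lengths.** A rule with training error $r$ encodes the outcomes in $nF(r,\beta)$ nats, where $F(r,\beta)=\beta r+\ln Z(\beta)$. The function $S(r)=\inf_{\beta>0}F(r,\beta)$ is concave and nondecreasing. Since $\partial F/\partial\beta=r-\eta(\beta)$, the infimum is attained at $B(r)$ when $0<r<r_0$. Hence
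$$S(r)-S(r')\ge B(r)\,(r-r')\qquad(0<r'<r<r_0).\tag{1}$$

Let $w$ be a prior on $\beta$ with full support, and put $G_n(r)=\int e^{-nF(r,\beta)}\,dw(\beta)$. This function is nonincreasing in $r$, and
$$G_n(r)\le e^{-nS(r)},\qquad \tfrac1n\ln G_n(r)\to-S(r)\quad\text{for each }r>0.\tag{2}$$

**The two methods.** Each method outputs a pair $(H_n,\beta_n)$.

- *Bayes* uses a prior $\Pi$ on $\mathcal M$ and draws $(H_n,\beta_n)$ from the posterior for $\Pi\times w$.
- *MDL* uses a countable $\mathcal M$ with finite code lengths satisfying $\sum_He^{-L(H)}\le1$. It takes an $H_n$ minimizing $L(H)-\ln G_n(\hat R(H))$, and draws $\beta_n$ from its posterior given $H_n$.

The best attainable error $R^*$ is the $\Pi$-essential infimum of $R$ for Bayes, and $\inf_{\mathcal M}R$ for MDL. The *cost* of a set $E\subseteq\mathcal M$ is $-\ln\Pi(E)$ for Bayes, and $\min_{H\in E}L(H)$ for MDL. The empty set has infinite cost.

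## 3 THE PROBLEM

**Definition 1** *A method is* optimal *at $P^*$ if, for each $\epsilon>0$, the probability given the data that $R(H_n)>R^*+\epsilon$ tends to zero almost surely. It is* reliable *at $P^*$ if the same holds for the event $|\eta(\beta_n)-R(H_n)|>\epsilon$.*

We fix the prior or code and ask whether these properties hold for all $P^*$. Earlier work approaches this question from two sides.

**Sufficient conditions.** Kleijn and van der Vaart [12] prove concentration of misspecified posteriors under entropy conditions. De Blasi and Walker [5] and Ramamoorthi, Sriram and Martin [13] require summability of powers of the prior masses over a cover. Barron and Cover [1] used a related condition for MDL. Lightness is a condition of this kind, and the sufficiency half of Theorem 1 is an adaptation of these ideas.

Such conditions need not be necessary. For instance, Coram and Lalley [4] obtain consistency in well-specified binary regression with no tail condition on the number of steps.

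**Counterexamples.** Grünwald and Langford [9] build a class of classifiers on which MDL and Bayes fail, using a mixture of easy and hard examples. They observe that on this class any polynomially decaying prior fails. Grünwald and van Ommen [10] find similar behaviour experimentally in linear regression.

Zhu and Srebro [16] determine the exact limiting error of MDL in the worst case over priors. Zhu, Ohannessian and Srebro [15] extend this to PAC-Bayes rules with continuous priors. In these lower bounds the adversary designs the hypotheses. In ours the hypotheses and their weights are given, and only $P^*$ may be chosen.

## 4 LIGHTNESS AND EFFECTIVE DIMENSION

**Definition 2 (Lightness)** *For given $\mu$ and $\delta>0$, let $\tau(N)$ be the infimum of the prior mass left uncovered by $N$ $\delta$-balls. A prior is* light *if $N^K\tau(N)\to0$ for all $K$, $\mu$ and $\delta$. A code is* light *if, for all $\mu$ and $\delta$, the set $\{H:L(H)\le t\}$ can be covered by $e^{o(t)}$ $\delta$-balls as $t\to\infty$.*

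The definition mentions neither ER nor $w$. If $\mathcal M$ is totally bounded for every $\mu$, then all priors and codes on it are light. Every countable class has a light code, since $L$ can be replaced by $L\ln(e+L)$.

**Example 1 [Histograms]** Draw $k$ from a distribution $\pi$ and divide $[0,1]$ into $k$ equal bins. Give the bins i.i.d. values from a nondegenerate distribution on $\Delta$. This prior is light if and only if $-\ln\pi(k)/k\to\infty$. A Poisson $\pi$ gives a light prior. A geometric $\pi$ does not, and neither does Rissanen's universal prior for the integers.

**Example 2 [Gaussian Processes]** Take any Gaussian process with continuous paths on a compact metric space, and clip its values to $\Delta=[0,1]$. The resulting prior is light, however rough the paths are.

Both examples are verified in the appendix. To obtain rates for classifiers we need a combinatorial notion. The cost of a labeling of $x_1,\dots,x_d$ is the cost of the set of classifiers that produce it.

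**Definition 3 (Effective dimension)** *For a prior or code on binary classifiers, $D(t)$ is the largest $d\ge1$ for which there are $d$ points whose $2^d$ labelings all cost at most $\sqrt{td}$. If there is no such $d$, then $D(t)=0$.*

Some labeling costs at least $d\ln2$, so $D(t)\le3t$. The function $D$ is nondecreasing. For a code, it increases to the VC dimension of $\mathcal M$.

## 5 REGULARITY CONDITIONS

**C1** The error function is of one of the following types.

- *Type I.* $\Omega_y$ is a compact metric space and $\lambda$ is finite with full support. ER is continuous and simple, with $\min_y\mathrm{ER}(y,a)=0$. Distinct decisions $a$ have distinct functions $\mathrm{ER}(\cdot,a)$.
- *Type II.* $\Omega_y=\mathbf R^k$, $\lambda$ is Lebesgue measure, $\Delta\subset\mathbf R^k$, and $\mathrm{ER}(y,a)=\rho(y-a)$. Here $\rho$ is convex, positive away from 0, and positively homogeneous of degree $q\ge1$.

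Type I includes the 0/1 error with any finite number of labels. We call the normalized measure $\bar\lambda=\lambda/\lambda(\Omega_y)$ *uniform*. Differentiating $Z$ at 0 shows that every decision has expected error $r_0$ under $\bar\lambda$. Type II includes the squared, absolute and quantile errors, and has $r_0=\infty$.

**C2** Under $P^*$, the conditional density of $Y$ given $X$ with respect to $\lambda$ is bounded by some $C_0\ge1$. Also $EV(Y)<\infty$, where $V(y)=\max_a\mathrm{ER}(y,a)$.

**C3** $R^*<r_0$.

We assume C1 throughout, and call $P^*$ *regular* if it satisfies C2 and C3. Condition C2 is automatic when $\Omega_y$ is finite. Condition C3 is automatic for Type II. It corresponds to the requirement $\tilde\beta>0$ in [8], and in binary classification it reads $R^*<1/2$.

## 6 THEOREMS ON PRIORS AND CODES

Call $P^*$ a *two-temperature distribution* if, given $X=x$, the outcome has density $p(\cdot\mid f(x),\beta^*(x))$. Here $f\in\mathcal M$, $R(f)=R^*$, and the function $\beta^*$ takes two values. Under such a distribution $f$ is the best of all decision rules.

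**Theorem 1** *For Bayesian inference with prior $\Pi$, the following are equivalent.*

1. *$\Pi$ is light.*
2. *The method is optimal at every regular $P^*$.*
3. *The method is reliable at every regular $P^*$.*

*For Type I errors they are also equivalent to:*

4. *Whenever $Y$ is uniform and independent of $X$, and for every $\epsilon>0$,*
$$\tfrac1n\ln\Pi\{H:\hat R(H)\le r_0-\epsilon\}\to-\infty\quad\text{almost surely.}$$

*If $\Pi$ is not light, there are a regular two-temperature $P^*$, an $\epsilon>0$ and an infinite sequence of sample sizes along which, with probability tending to 1,*
$$R(H_n)\ge R^*+\epsilon\qquad\text{and}\qquad\eta(\beta_n)\le R^*-\epsilon.\tag{3}$$

In (3), the inferred model is worse than the best rule while claiming to be better than any rule can be. Item 4 says that a prior is unsafe precisely when it can beat chance on random labels at a bounded number of nats per label.

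**Example 3 [Squared Error]** Use the histogram prior of Example 1 with a Gaussian likelihood and unknown variance. If the number of bins is Poisson, inference is optimal and reliable at every regular $P^*$. If it is geometric, inference fails for some $P^*$ whose regression function is a histogram and whose noise is Gaussian with two variances.

**Theorem 2** *Suppose that $\Omega_y$ is finite, or that $\sum_He^{-\alpha L(H)}<\infty$ for some $\alpha<1$. For MDL, the following are equivalent.*

1. *The code is light.*
2. *The method is optimal at every regular $P^*$.*
3. *The method is reliable at every regular $P^*$.*

*If the code is not light, failure occurs as in (3). This last statement needs neither of the two suppositions.*

**Rate of convergence.** Now take binary classification with the 0/1 error, and choose $w$ so that the noise rate $\eta(\beta)$ is uniform on $(0,1/2)$. Then $S(r)$ is the binary entropy of $\min(r,1/2)$. The *Bayes classifier* $\bar H_n$ predicts a label of largest posterior predictive probability.

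We measure performance by three quantities, the last of which applies only to Bayes:
$$E\,R(H_n)-R^*,\qquad E\,|R(H_n)-\eta(\beta_n)|,\qquad E\,R(\bar H_n)-R^*.\tag{4}$$
The cost of describing a good classifier enters through a version of the index of resolvability [1]:
$$\mathrm{res}_n=\inf_{r\ge R^*}\Big\{S(r)-S(R^*)+\frac{\mathrm{cost}\{H:R(H)\le r\}}{n}\Big\}.$$

**Theorem 3** *There is an absolute constant $C$ such that the following hold for every prior or code and every $n$.*

1. *For every $P^*$ with $R^*\le1/3$, each quantity in (4) is at most*
$$C\left(\sqrt{\frac{D(Cn)+1}{n}}+\mathrm{res}_n\right).$$
2. *Suppose $D(n/C)\ge2$, and let $H_0$ be any classifier. There is a $P^*$ under which $H_0$ is the best of all classifiers, $R^*=R(H_0)\le1/4$, and each quantity in (4) is at least*
$$\frac1{50}\sqrt{\frac{D(n/C)}{n}}.$$

Fix a classifier $H_0$ such that $\{H_0\}$ has finite cost, and consider all $P^*$ with $R(H_0)=R^*\le1/3$. On these, $\mathrm{res}_n\le\mathrm{cost}\{H_0\}/n$, so the two bounds match. Let $\epsilon_n$ be the supremum over these $P^*$ of any one quantity in (4). Two consequences are immediate.

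- $\epsilon_n\to0$ if and only if $D(t)=o(t)$. Equivalently, the cost of shattering $d$ points grows faster than linearly in $d$.
- $\epsilon_n=O(n^{-1/2})$ if and only if $D$ is bounded. So on a class of infinite VC dimension, no fixed code gives MDL the root-$n$ rate, even against a single fixed classifier. Structural risk minimization attains that rate on every countable class (see [16]).

**Example 4 [Intervals]** On $[0,1]$, choose $H(0)$ by a fair coin and switch labels at the points of a unit-rate Poisson process. An alternating labeling of $d$ points needs a switch in every gap, so it has probability at most $(d-1)^{-(d-1)}$. On points spaced $1/d$ apart, every labeling has probability at least $(3d)^{-d}$. Hence $D(t)\asymp t/\ln^2t$, and
$$\epsilon_n\asymp\frac1{\ln n}$$
for a constant $H_0$. The sample size needed for excess error $\epsilon$ is exponential in $1/\epsilon$.

The same holds for MDL if it lists dyadic switch points with a fixed prefix code that uses $O(b)$ nats for a $b$-bit number. By Kraft's and Jensen's inequalities, $d-1$ distinct switch points cost at least $(d-1)\ln(d-1)$, while a grid of $d$ points is shattered at cost $O(d\ln d)$.

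**Example 5 [Longer Codes]** Let $\mathcal M$ consist of the indicators of finite sets of positive integers. Fix $a>1$ and put $L(H)=1+2j^a$, where $j$ is the largest element, or 0 for the empty set. Then $D(t)\asymp t^{1/(2a-1)}$, so $\epsilon_n\asymp n^{-(a-1)/(2a-1)}$. Every exponent strictly between 0 and $1/2$ occurs.

## 7 HOW FAR DOES THIS GO?

Theorem 1 places no smoothness or dimension restriction on $\mathcal M$. It does require a compact decision space, which is why Example 2 is clipped. It also requires independent priors on $H$ and $\beta$, and it does not treat non-simple error functions.

Theorems 1 and 2 concern the inferred pair $(H,\beta)$, as do the theorems of [8]. We do not claim that lightness is necessary for the posterior *predictive* distribution to perform well at each fixed $P^*$. Theorem 3 does cover the Bayes classifier. As in other worst-case bounds, its unfavourable $P^*$ may depend on $n$. We have no rate theorem for regression.

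## 8 THE YARDSTICK REVISITED

Grünwald's paper ends with Rissanen's view of code length as a common measure for all models. Our theorems say when that measure can be trusted to select good predictors under misspecification. Describing noise must cost more than any constant number of nats per observation. In classification, the rate at which that cost grows determines the worst-case speed of learning.

## APPENDIX: PROOFS OF THEOREMS 1–3

We treat the two methods together. For MDL, put $\Pi(\{H\})=e^{-L(H)}$. Define the weight of a set $E\subseteq\mathcal M$ by
$$W_n(E)=\int_EG_n(\hat R(H))\,d\Pi\quad\text{(Bayes)},\qquad W_n(E)=\sup_{H\in E}e^{-L(H)}G_n(\hat R(H))\quad\text{(MDL)}.$$
The supremum is at most the integral. For both methods,
$$P(H_n\in E\mid\text{data})\le W_n(E)/W_n(\mathcal M).\tag{5}$$

Under C2, $E[p(Y\mid H(X),\beta)\mid X]\le C_0$. Therefore
$$E[G_n(\hat R(H))\mid X_1,\dots,X_n]\le C_0^n.\tag{6}$$
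In particular the integral is almost surely finite, and both methods are well defined. Below, 'eventually' means almost surely for all large $n$.

In Lemmas 1–3, $P^*$ satisfies C2 and has input distribution $\mu$.

**Lemma 1** *For each $\epsilon>0$ there is a $\theta>0$ with the following properties. If $\|H-H'\|_\mu\le\theta$, then $|R(H)-R(H')|\le\epsilon$. Eventually, all pairs with $\|H-H'\|_n\le\theta$ satisfy $|\hat R(H)-\hat R(H')|\le\epsilon$.*

**Proof** Choose $T>0$ with $E[V1\{V>T\}]<\epsilon/3$. On the compact set $\{V\le T\}\times\Delta$, ER is bounded and uniformly continuous. So for some $\Lambda>0$,
$$|\mathrm{ER}(y,a)-\mathrm{ER}(y,b)|\le\epsilon/3+\Lambda|a-b|+V(y)1\{V(y)>T\}$$
for all $y,a,b$. Take $\theta=\epsilon/(3\Lambda)$ and apply the strong law to the last term. □

The first part of the next lemma is the usual argument for discarding sets of small prior mass [2].

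**Lemma 2** *Let $c,\theta>0$ and $c'=c+1+\ln C_0$.*

1. *Suppose the sets $E_n$ depend on the data only through the inputs, and $E\,\Pi(E_n)\le e^{-c'n}$ for large $n$. Then eventually $\Pi(E_n)\le e^{-cn}$ and $W_n(E_n)\le e^{-cn}$.*
2. *There is a $\delta\in(0,\theta]$ such that $\|H-H'\|_\mu\le\delta$ implies $P(\|H-H'\|_n>\theta)\le e^{-c'n}$.*

**Proof** Item 1 follows from (6), Markov's inequality and Borel–Cantelli. For item 2, put $t=(c'+1)/\theta$ and take $\delta\le e^{-t}$. Chernoff's bound is then $e^{-t\theta n}(1+\delta e^t)^n\le e^{-c'n}$. □

**Lemma 3**

1. *For each $r>R^*$, $\liminf\frac1n\ln W_n(\mathcal M)\ge-S(r)$ almost surely.*
2. *Let $0<s<s'<r_0$. Given the data and $H_n$, the probability that $\eta(\beta_n)\ge s'$ tends to zero uniformly on $\{\hat R(H_n)\le s\}$. The probability that $\eta(\beta_n)\le s$ tends to zero uniformly on $\{\hat R(H_n)\ge s'\}$.*

**Proof** For Bayes, the strong law, Fubini's theorem and Fatou's lemma give $\liminf\Pi\{\hat R\le r\}\ge\Pi\{R<r\}>0$ almost surely. For MDL, use one rule with $R(H)<r$. Item 1 now follows from (2).

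For item 2, take a nondegenerate compact interval $I\subset(B(s'),B(s))$. If $r\le s$, $\beta\le B(s')$ and $\beta'\in I$, then
$$F(r,\beta)-F(r,\beta')=\int_\beta^{\beta'}(\eta(t)-r)\,dt\ge\int_{B(s')}^{\min I}(\eta(t)-s)\,dt=:\kappa>0.$$
The first probability is thus at most $e^{-\kappa n}/w(I)$. The second is bounded symmetrically. □

### PROOF OF THEOREMS 1 AND 2: SUFFICIENCY

Assume lightness, and let $P^*$ satisfy C2. Fix $\epsilon,c>0$. Take $T$ and $\theta$ from Lemma 1, and $c'$ and $\delta$ from Lemma 2.

For large $n$ there is a nonrandom set $\mathcal M_n$, covered by at most $e^{n\epsilon^2/T^2}$ $\delta$-balls, such that eventually $W_n(\mathcal M\setminus\mathcal M_n)\le e^{-cn}$.

- For Bayes, lightness lets us leave mass at most $e^{-c'n}$ uncovered, and Lemma 2 applies.
- For MDL, take $\mathcal M_n=\{L\le An\}$ with $A$ a large constant. If $\Omega_y$ is finite, the densities $p$ are uniformly bounded, which gives the claim directly. Otherwise $\Pi\{L>An\}\le e^{-(1-\alpha)An}\sum_He^{-\alpha L(H)}$, and Lemma 2 applies.

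Apply Hoeffding's inequality to the truncated error $\mathrm{ER}\cdot1\{V\le T\}$ at each centre. The probability that some centre's training average deviates from its mean by more than $\epsilon$ is at most $2e^{-n\epsilon^2/T^2}$. After accounting for the truncation, eventually every centre has $|\hat R-R|\le2\epsilon$.

Assign each $H\in\mathcal M_n$ to the first ball containing it. By both parts of Lemma 2, the rules at empirical distance more than $\theta$ from their centre eventually have weight at most $e^{-cn}$. By Lemma 1, all other rules in $\mathcal M_n$ have $|\hat R-R|\le4\epsilon$. So eventually
$$W_n\{|\hat R-R|>4\epsilon\}\le2e^{-cn}.\tag{7}$$
For Bayes the same argument gives (7) with $\Pi$ in place of $W_n$. Uniform labels satisfy C2 and have $R\equiv r_0$, so item 4 of Theorem 1 follows.

Now assume C3 as well. Since $c$ is arbitrary, (5), (7) and Lemma 3 show that $\hat R(H_n)-R(H_n)\to0$ in the sense of Definition 1. Let $R^*<r<r'<r_0$. We have $W_n\{\hat R\ge r'\}\le e^{-nS(r')}$, and $S(r')>S(r)$ by (1). So by Lemma 3, the conditional probability that $\hat R(H_n)\ge r'$ tends to zero.

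As $R(H_n)\ge R^*$, both $R(H_n)$ and $\hat R(H_n)$ converge to $R^*$. By item 2 of Lemma 3, so does $\eta(\beta_n)$. □

### PROOF OF THEOREMS 1 AND 2: NECESSITY

For given $\mu$ and $\delta$, call a probability distribution $\nu$ on $\mathcal M$ *$m$-spread* if every $\delta$-ball has $\nu$-mass at most $e^{-m}$.

**Lemma 4** *Suppose the prior or code is not light. Then there are $\mu$, $\delta$, $K$ and, for infinitely many integers $m$, $m$-spread distributions $\nu_m$ such that:*

1. *For Bayes, $\nu_m\le e^{Km}\Pi$. For MDL, $\nu_m$ is concentrated on $\{L\le Km\}$.*
2. *There are a point $x_0$ with $\mu\{x_0\}=0$, a decision $a_0$ and numbers $\zeta_m\to0$ such that $|H(x_0)-a_0|\le\zeta_m$ for $\nu_m$-almost all $H$.*

**Proof** For Bayes, there are $\mu,\delta,K_0$ with $\tau(N)\ge N^{-K_0}$ for infinitely many $N$. Start with $\mathcal M$. As long as some ball holds more than a fraction $N^{-1/2}$ of the remaining prior mass, remove that ball.

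After $N$ removals the remaining mass would be at most $e^{-\sqrt N}$, which is less than $\tau(N)$ for large $N$ in this sequence. So the process stops earlier, at a set of mass at least $N^{-K_0}$. Condition $\Pi$ on this set and take $m=\lfloor\frac12\ln N\rfloor$.

For MDL, there are $\mu,\delta$ and $\kappa>0$ such that, for arbitrarily large $t$, the set $\{L\le t\}$ contains at least $e^{\kappa t}$ rules at mutual distances exceeding $2\delta$. Take the uniform distribution on them and $m=\lfloor\kappa t\rfloor$. This proves item 1.

If $\mu$ were purely atomic, finitely many $\delta$-balls would cover all rules. So there is an $x_0$ with $\mu\{x_0\}=0$. Partition $\Delta$ into at most $e^{m/2}$ cells whose largest diameter tends to zero. Condition $\nu_m$ on the most probable cell for $H(x_0)$, and pass to a subsequence along which these cells converge to a point $a_0$. The conditioned distribution is $\lfloor m/2\rfloor$-spread. Renaming $m$ and enlarging $K$ gives both items. □

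The next lemma shows that every spread distribution fits noise. It uses the relation between the mixability gap of exponential weights and their variance (see [6]).

**Lemma 5** *Let $Z,Z_1,Z_2,\dots$ be i.i.d., and let $u_H(z)\in[-\frac12,\frac12]$ be jointly measurable. Suppose that, for some $v>0$,*
$$E\,u_H(Z)\le\frac v{100}\ \text{ for all }H,\qquad E(u_H(Z)-u_{H'}(Z))^2\ge v\ \text{ whenever }\|H-H'\|_\mu>\delta.$$
*If $\nu$ is $m$-spread and $\ell\le m-1$, then*
$$\nu\Big\{H:\sum_{i=1}^\ell u_H(Z_i)\le-\frac{v\ell}{50}\Big\}\ge e^{-\ell},$$
*except with a probability that tends to zero as $\ell\to\infty$, at a rate depending only on $v$.*

**Proof** Let $\nu^{(i)}$ have density proportional to $\exp(-\sum_{j\le i}u_H(Z_j))$ with respect to $\nu$. This density is at most $e^i$. So for $i\le\ell$, every $\delta$-ball has $\nu^{(i)}$-mass at most $1/2$.

Two independent draws from $\nu^{(i)}$ are therefore more than $\delta$ apart with probability at least $1/2$. Given the past, the expected variance of $u_H(Z_{i+1})$ under $H\sim\nu^{(i)}$ is thus at least $v/4$.

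If $U$ takes values in an interval of length 1, then $\ln Ee^{-U}\ge-EU+\frac14\mathrm{var}\,U$. This follows from $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$ and $\mathrm{var}\,U\le1/4$. Consequently the variables
$$\ln\int e^{-u_H(Z_{i+1})}\,d\nu^{(i)}(H)\in[-\tfrac12,\tfrac12]$$
have conditional means at least $v/16-v/100>v/20$. Their sum telescopes. By Azuma's inequality, with probability at least $1-e^{-2\ell(v/100)^2}$,
$$\int\exp\Big(-\sum_{i\le\ell}u_H(Z_i)\Big)d\nu\ge e^{v\ell/25}.$$
If $E$ is the set in the lemma, this integral is at most $e^{v\ell/50}+\nu(E)e^{\ell/2}$. The claim follows for large $\ell$. □

**Lemma 6** *For each $\delta>0$ there are $\beta_{\rm hard}>0$ and $g>0$ with the following property. Let $f$ be any rule, let $X\sim\mu$, and let $Y$ have conditional density $p(\cdot\mid f(X),\beta_{\rm hard})$. If $\nu$ is $m$-spread and $\ell\le m-1$, then*
$$\nu\Big\{H:\sum_{i=1}^\ell\big[\mathrm{ER}(Y_i,H(X_i))-\mathrm{ER}(Y_i,f(X_i))\big]\le-g\ell\Big\}\ge e^{-\ell}$$
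*with probability tending to 1 as $\ell\to\infty$, uniformly in $f$ and $\nu$. For Type I the same holds with uniform labels.*

**Proof** *Type I.* Let $T=\max\mathrm{ER}$ and
$$u_H(x,y)=\frac{\mathrm{ER}(y,H(x))-\mathrm{ER}(y,f(x))}{2T}.$$
By compactness there is a $\phi>0$ such that $\int(\mathrm{ER}(y,a)-\mathrm{ER}(y,b))^2d\bar\lambda\ge\phi$ whenever $|a-b|\ge\delta/2$. If $\|H-H'\|_\mu>\delta$, then $|H(X)-H'(X)|\ge\delta/2$ with probability at least $\delta/2$.

Relative to $\bar\lambda$, the density of $Y$ at parameter $\beta$ lies in $[e^{-\beta T},e^{\beta T}]$. So for small $\beta$, the second condition of Lemma 5 holds with $v=\delta\phi/(16T^2)$.

Since ER is simple, $u_H(x,\cdot)$ has mean zero under $\bar\lambda$. Hence $Eu_H\le(e^{\beta T}-1)/2\le v/100$ for small $\beta$, including $\beta=0$. Lemma 5 gives the claim with $g=Tv/25$.

*Type II.* Put $\beta_{\rm hard}=\sigma^{-q}$, with $\sigma\ge1$ to be chosen. Then $Y=f(X)+\sigma\xi$, where $\xi$ is independent of $X$ and has density proportional to $e^{-\rho}$. The error difference equals $\sigma^{q-1}\psi_\sigma(\xi,f(X)-H(X))$, where
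$$\psi_\sigma(\xi,t)=\sigma\big(\rho(\xi+t/\sigma)-\rho(\xi)\big).$$

By convexity and homogeneity, $|\psi_\sigma(\xi,t)|\le U(|\xi|)$ for $|t|\le1$, where $U(s)=A(1+s)^{q-1}$ for a constant $A$. Since $\rho$ is differentiable almost everywhere, dominated convergence gives
$$E\sup_{|t|\le1}\big|\psi_\sigma(\xi,t)-\langle\nabla\rho(\xi),t\rangle\big|^2\to0\qquad(\sigma\to\infty).\tag{8}$$

We have $E\nabla\rho(\xi)=0$, because $\int\nabla e^{-\rho}=0$. There is also a $\phi>0$ with
$$E\big[\langle\nabla\rho(\xi),t\rangle^21\{|\xi|\le1\}\big]\ge\phi|t|^2\quad\text{for all }t.$$
Otherwise $\rho$ would be constant in some direction throughout the unit ball, contrary to its strict minimum at 0.

For $T\ge1$, put $v=\phi\delta^2/(8U(T)^2)$ and $\omega_T=E[U(|\xi|)1\{|\xi|>T\}]$. Since $\omega_T$ decays faster than any power of $T$, we can fix $T$ with $\omega_T\le U(T)v/100$. Define
$$u_H=\frac{\psi_\sigma(\xi,f(X)-H(X))\,1\{|\xi|\le T\}}{2U(T)}.$$
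By (8), as $\sigma\to\infty$ we have $Eu_H\le v/200+o(1)$, and $E(u_H-u_{H'})^2\ge2v-o(1)$ whenever $\|H-H'\|_\mu>\delta$. These bounds are uniform in $f,H,H'$. Fix $\sigma$ so large that Lemma 5 applies.

On the set given by that lemma, the terms $\psi_\sigma$ with $|\xi_i|\le T$ sum to at most $-U(T)v\ell/25$. With probability tending to 1, the other terms sum to at most $2\ell\omega_T\le U(T)v\ell/50$, for all $H$ at once. Take $g=\sigma^{q-1}U(T)v/50$. □

We can now construct $P^*$. The device of adding easy examples is taken from [9].

**Step 1: the distribution.** Take $\mu,\delta,K,\nu_m,x_0,a_0$ from Lemma 4, and $\beta_{\rm hard},g$ from Lemma 6. Write $r_1=\eta(\beta_{\rm hard})$. Make the following choices, in order.

1. Choose $\pi_0\in(0,1/2)$ so small that
$$0.3\,g\,B(2\pi_0r_1)>2(K+1)+1.\tag{9}$$
Put $h=\pi_0g/10$ and $\mu^*=\pi_0\mu+(1-\pi_0)\delta_{x_0}$.
2. Choose $\beta_{\rm easy}$ with $\eta(\beta_{\rm easy})\le\pi_0r_1$.
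3. Let $\omega_\zeta(y)=\max_{|a-b|\le\zeta}|\mathrm{ER}(y,a)-\mathrm{ER}(y,b)|$. Choose $\zeta>0$ so that $\omega_\zeta$ has mean at most $h$ under every $p(\cdot\mid a,\beta_{\rm easy})$. This is possible by dominated convergence, since $V(y)\sup_ap(y\mid a,\beta_{\rm easy})$ is integrable.
4. Choose $f\in\mathcal M$ with $|f(x_0)-a_0|\le\zeta/2$ such that every $\|\cdot\|_{\mu^*}$-ball around $f$ has positive prior mass. The first requirement holds on a set of positive mass, by Lemma 4. The second holds $\Pi$-almost everywhere, because the space of rules is separable.

With probability $\pi_0$ an example is *hard*: $X\sim\mu$ and $Y\sim p(\cdot\mid f(X),\beta_{\rm hard})$. Otherwise it is *easy*: $X=x_0$ and $Y\sim p(\cdot\mid f(x_0),\beta_{\rm easy})$. This distribution satisfies C2.

Under $p(\cdot\mid a,\beta)$, the excess error of decision $b$ over decision $a$ is $1/\beta$ times the Kullback–Leibler divergence between their densities. It is continuous in $(a,b)$, and positive for $a\ne b$. Thus $f$ is the best rule. By compactness, for each $\delta'>0$ there is an $\epsilon'>0$ with
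$$\|H-f\|_{\mu^*}>\delta'\ \Longrightarrow\ R(H)\ge R(f)+\epsilon'.\tag{10}$$
By Lemma 1 and the choice of $f$, $R^*=R(f)\le2\pi_0r_1<r_0$. So $P^*$ is a regular two-temperature distribution.

**Step 2: the method overfits.** Take $n=\lfloor m/(2\pi_0)\rfloor$. All statements in Steps 2 and 3 hold with probability tending to 1 along these sample sizes.

The number $\ell$ of hard examples lies between $0.9\pi_0n$ and $m-1$. Condition on their positions and apply Lemma 6. On a set of $\nu_m$-mass at least $e^{-m}$, the hard examples contribute at most $-9h$ to $\hat R(H)-\hat R(f)$. The easy examples contribute at most $2h$, since $|H(x_0)-f(x_0)|\le\zeta$ for large $m$. Also $\hat R(f)\le R^*+h$. Therefore
$$\nu_m\{\hat R\le R^*-6h\}\ge e^{-m}.$$

In particular $R^*\ge6h$. By Lemma 4 and (2),
$$\tfrac1n\ln W_n(\mathcal M)\ge-2\pi_0(K+1)-S(R^*-5h)-o(1).$$
On the other hand, $W_n\{\hat R\ge R^*-2h\}\le e^{-nS(R^*-2h)}$. By (1) and (9),
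$$S(R^*-2h)-S(R^*-5h)\ge3hB(2\pi_0r_1)>2\pi_0(K+1)+\pi_0.$$
So (5) gives $\hat R(H_n)<R^*-2h$. Lemma 3 then gives $\eta(\beta_n)<R^*-h$.

**Step 3: the overfitting is harmful.** Take $\theta$ from Lemma 1 with $\epsilon=h$. Since $\hat R(f)\ge R^*-h$, Step 2 forces $\|H_n-f\|_n>\theta$.

Fix $r\in(R^*,r_0)$ and $c>\max(S(r),0)$. Lemma 2 supplies a $\delta'$ such that eventually
$$W_n\{H:\|H-f\|_{\mu^*}\le\delta',\ \|H-f\|_n>\theta\}\le e^{-cn}.$$
By Lemma 3 and (5), $H_n$ is not in this set. Hence $\|H_n-f\|_{\mu^*}>\delta'$, and (10) completes the proof of (3). Both optimality and reliability fail.

Finally, for item 4 of Theorem 1, take $X\sim\mu$, uniform labels and $n=m-1$. For a fixed rule $f$ we have $\hat R(f)\to r_0$. Lemmas 4 and 6 give $\Pi\{\hat R\le r_0-g/2\}\ge e^{-(K+1)m}$ with probability tending to 1. So item 4 fails too. □

### PROOF OF THEOREM 3

Here $C$ denotes absolute constants that may change from line to line, and $\eta_n=\eta(\beta_n)$. We first collect some elementary facts.

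**Entropy.** Since $S$ is concave, $S(0)=0$ and $S(r)\le r\ln(e/r)$,
$$|S(r)-S(r')|\le|r-r'|\ln\frac e{\max(r,r')}\qquad(r\ne r'\text{ in }[0,1]).\tag{11}$$
Since $S(1)-S(1/3)>1/20$, concavity also gives
$$S(r')-S(r)\ge(r'-r)/20\qquad(r\le1/3,\ r\le r'\le1).\tag{12}$$

**Likelihood.** For $r=j/n$ we have $G_n(r)=2\int_0^{1/2}\eta^j(1-\eta)^{n-j}d\eta$, and
$$\frac{e^{-nS(r)}}{n+1}\le G_n(r)\le e^{-nS(r)}.\tag{13}$$
For $r\le1/2$, at least half of the full Beta integral $1/((n+1)\binom nj)$ lies below $1/2$, and $\binom nj\le e^{nS(r)}$. For $r>1/2$, use $G_n(r)\ge G_n(1)=2^{-n}/(n+1)$.

**Noise rate.** Given the data and $H_n$, with $\hat R(H_n)=r=j/n$, the variable $\eta_n$ is $\mathrm{Beta}(j+1,n-j+1)$ conditioned to lie below $1/2$. The Beta mean and variance give
$$E\eta_n\le r+1/n,\qquad\text{and}\qquad E|\eta_n-r|\le2/\sqrt n\ \text{ if }r\le1/2.\tag{14}$$

**Bayes classifier.** Let $z$ be the posterior probability that $\eta>0.4$. The Bayes classifier is a posterior vote with weights $1-2\eta$. If $a$ is the posterior probability that $H(x)=\bar H_n(x)$, comparing the two votes gives $a\ge0.2(1-a-z)$. Hence
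$$z\le1/2\ \Longrightarrow\ a\ge1/12.\tag{15}$$

#### The upper bound

Draw an independent second sample of size $n$. As in transductive PAC-Bayesian analysis [3], we work with the labelings $s$ of all $2n$ inputs that have finite cost. Let $r(s)$ and $r'(s)$ be their error rates on the two samples. Let $v(s)$ be the VC dimension of $\{s':\mathrm{cost}(s')\le\mathrm{cost}(s)\}$, or 1 if that dimension is 0.

The family $\mathcal F_v=\{s:v(s)\le v\}$ has VC dimension at most $v$. By Sauer's lemma,
$$|\mathcal F_v|\le(2en/v)^v\le e^{2\sqrt{nv}}\qquad(1\le v\le2n).\tag{16}$$

We use two further published results.

- *Haussler's bound* [11]. A family of binary vectors of VC dimension at most $v$ has a cover of radius $\epsilon\le1$, in normalized Hamming distance, of size at most $e(v+1)(2e/\epsilon)^v$.
- *Dudley's inequality* [14, Theorem 8.1.6]. Let $A\subset\mathbf R^n$ be finite with $0\in A$, and let $N(u)$ be its Euclidean covering number at radius $u$. For independent random signs $\sigma_i$ and $x\ge0$, with probability at least $1-2e^{-x}$,
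$$\max_{t\in A}\Big|\sum_i\sigma_it_i\Big|\le C\Big(\int_0^\infty\sqrt{\ln N(u)}\,du+\sqrt x\,\mathrm{diam}\,A\Big).$$

**Lemma 7** *There are an absolute constant $C_2$ and a random variable $\Xi\ge0$ with $P(\Xi>x)\le2e^{-x}$ such that, for all $s$,*
$$n|S(r(s))-S(r'(s))|+n|r(s)-r'(s)|\le C_2\big(\sqrt{nv(s)}+\sqrt{n\Xi}\big).$$

**Proof** Pair the $i$-th examples of the two samples, and swap each pair according to an independent sign $\sigma_i$. This preserves the distribution of the data. We condition on the data before swapping. The costs, $v(s)$ and $r(s)+r'(s)$ do not depend on the signs.

We have $n(r'-r)=\sum_i\sigma_it_i(s)$, where $t_i(s)$ is the difference of the two errors in pair $i$. Fix $v\ge1$ and $j\ge0$, and consider the $s\in\mathcal F_v$ with $r+r'\le2^{1-j}$. For these, $|t(s)|^2\le2^{1-j}n$. Also, $|t(s)-t(s')|^2$ is at most twice the Hamming distance between $s$ and $s'$.

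By Haussler's bound, these vectors together with 0 satisfy $\ln N(u\sqrt n)\le Cv\ln(C/u)$ for $u\le2$. Their entropy integral is therefore at most $C\sqrt{n2^{-j}v(j+1)}$. Dudley's inequality gives, with probability at least $1-2e^{-v-j-x}$,
$$n|r-r'|\le C\sqrt{n2^{-j}(j+1)}\,(\sqrt v+\sqrt x)$$
for all these $s$. The failure probabilities sum over $v$ and $j$ to less than $2e^{-x}$.

Given $s$ with $r+r'>0$, choose $j$ with $2^{-j}<r+r'\le2^{1-j}$. By (11), $|S(r)-S(r')|\le(j+2)|r-r'|$. The lemma follows because $(j+3)\sqrt{2^{-j}(j+1)}$ is bounded. □

Put $C_1=(C_2+3)^2$ and $D=\max(1,D(C_1n))$. If $v(s)>D$, there are $v(s)$ points all of whose labelings cost at most $\mathrm{cost}(s)$. Definition 3 then forces $\mathrm{cost}(s)>\sqrt{C_1nv(s)}$. So for every $s$,
$$\mathrm{cost}(s)\ge(C_2+3)\big(\sqrt{nv(s)}-\sqrt{nD}\big).\tag{17}$$

Let $Q$ be the distribution of the labeling produced by $H_n$, given both samples. For either method, (13) gives
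$$Q(s)\le e^{-\mathrm{cost}(s)-nS(r(s))}/W_n(\mathcal M).$$
Combining this with Lemma 7, (16) and (17),
$$\sum_sQ(s)\,e^{nS(r')+n|r-r'|}\le\frac{e^{C_2\sqrt{n\Xi}+(C_2+3)\sqrt{nD}}}{W_n(\mathcal M)}\sum_{v\ge1}e^{-\sqrt{nv}}.$$
The last sum is at most 2. Jensen's inequality, followed by an expectation over both samples, yields
$$E\big[S(r')+|r-r'|\big]\le-\tfrac1nE\ln W_n(\mathcal M)+C\sqrt{D/n},\tag{18}$$
where $r$ and $r'$ now refer to $H_n$.

To bound the right side, let $A=\{R\le t\}$ have finite cost. For Bayes, restrict the integral to $A$ and apply Jensen's inequality. For MDL, use the shortest rule in $A$. Concavity gives $E\,S(\hat R(H))\le S(t)$ for each $H\in A$. So by (13),
$$-E\ln W_n(\mathcal M)\le\mathrm{cost}(A)+nS(t)+\ln(n+1).$$

On the left of (18), the second sample is independent of $H_n$. Given $H_n$, with $R=R(H_n)$, we have $E|r'-R|\le\sqrt{R/n}$. By (11), $E|S(r')-S(R)|\le2/\sqrt n$. Altogether,
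$$E[S(R(H_n))-S(R^*)]+E|\hat R(H_n)-R(H_n)|\le\mathrm{res}_n+C\sqrt{D/n}=:\Gamma_n.\tag{19}$$

**Optimality.** Both terms on the left of (19) are nonnegative. By (12), $E\,R(H_n)-R^*\le20\Gamma_n$.

**Reliability.** If $\hat R(H_n)\le1/2$, use (14). Otherwise $|\eta_n-\hat R(H_n)|\le1\le6|\hat R(H_n)-R^*|$. Together with (19), this gives $E|\eta_n-R(H_n)|\le C\Gamma_n$. It also gives $Ez\le15\,E|\eta_n-R^*|\le C\Gamma_n$.

**The Bayes classifier.** Draw an $(n+1)$-st example. Let $a$ be the posterior probability that $H$ misclassifies it, computed before seeing it. Let $a'$ be the same probability after updating on it. By exchangeability, $Ea'$ is the expected training error of $H_{n+1}$. Hence
$$Ea\le R^*+20\Gamma_n,\qquad Ea'\ge R^*-\Gamma_{n+1}.$$

Put $b=\max(0,1-a-z)$. In the update, wrong rules receive total weight at most $a/2$. Correct rules receive at least $(1-a)/2+b/10$. Thus $a'\le a/(1+b/5)$, so $a-a'\ge ab/6\ge0$.

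If $\bar H_n$ errs and $z\le1/2$, then $a\ge1/12$ by (15), and so $b\le72(a-a')$. Since $1\le a+z+b$, in all cases
$$1\{\bar H_n\text{ errs}\}\le a+2z+72(a-a').$$
Take expectations, and use $\mathrm{res}_{n+1}\le\mathrm{res}_n$ and $D(C_1(n+1))\le D(2C_1n)$. This proves item 1.

#### The lower bound

Let $d=D(cn)\ge2$, and let $x_1,\dots,x_d$ be points whose labelings all cost at most $\sqrt{cnd}$. We write $o(1)$ for quantities that tend to zero as $c\to0$, uniformly in everything else. Since $2\le d\le3cn$, both $n$ and $k=n/(2(d-1))$ tend to infinity in this sense.

We use a distribution of the kind familiar from VC lower bounds [7]. The point $x_1$ has probability $1/2$ and always has label $H_0(x_1)$. The other points share the remaining probability equally. Their labels agree with $H_0$ with probability $\frac12+\gamma$, where $\gamma=1/(4\sqrt k)$. Then $H_0$ is the best classifier. Its labeling has finite cost, so $R^*=R(H_0)\le1/4$.

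**The method nearly minimizes training error.** Let $r^\circ$ be the smallest training error of any labeling. Except with probability $e^{-n/72}$, we have $r^\circ\le\hat R(H_0)\le1/3$. By (13),
$$W_n(\mathcal M)\ge e^{-\sqrt{cnd}-nS(r^\circ)}/(n+1).$$
When $r^\circ\le1/3$, (12) and (13) therefore give, for either method,
$$E\big[e^{n(\hat R(H_n)-r^\circ)/20}\,\big|\,\text{data}\big]\le(n+1)e^{\sqrt{cnd}}.$$
By Jensen's inequality,
$$nE[\hat R(H_n)-r^\circ]\le20\big(\sqrt{cnd}+\ln(n+1)\big)+ne^{-n/72}=o(1)\sqrt{nd}.\tag{20}$$

**Excess error.** For $i\ge2$, let $N_i$ be the number of examples at $x_i$ that agree with $H_0$, minus the number that disagree. It has mean $\sqrt k/2$ and variance $k(1-o(1))$. Call $x_i$ *misleading* if $N_i\le-\sqrt k/2$. By the Berry–Esseen theorem, this has probability $\Phi(-1)+o(1)$, which is at least $0.15$ for small $c$.

Each misleading point at which $H_n$ agrees with $H_0$ contributes at least $\sqrt k/2$ to $n(\hat R(H_n)-r^\circ)$. Since $\sqrt{nd}\le2(d-1)\sqrt k$, (20) shows that the expected number of such points is $o(1)(d-1)$.

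So for small $c$, $H_n$ disagrees with $H_0$ on at least $0.1(d-1)$ of the points $x_2,\dots,x_d$ in expectation. Each disagreement adds $\gamma/(d-1)$ to its error. Hence
$$E\,R(H_n)-R^*\ge\frac\gamma{10}\ge\frac1{40}\sqrt{\frac dn}.\tag{21}$$

**Reliability.** By (14), (20) and $Er^\circ\le R^*$, we have $E\eta_n\le R^*+o(1)\sqrt{d/n}$. With (21), this gives $E[R(H_n)-\eta_n]\ge\frac1{50}\sqrt{d/n}$ for small $c$.

**The Bayes classifier.** By (20) and Markov's inequality, $P(\hat R(H_n)>0.35)=o(1)$. Then (14) gives $Ez=o(1)$. By (15),
$$1\{\bar H_n(x_i)=H_0(x_i)\}\le12\,P(H_n(x_i)=H_0(x_i)\mid\text{data})+2z.$$
So $\bar H_n$ also agrees with $H_0$ on only $o(1)(d-1)$ misleading points in expectation, and (21) holds for it too. Item 2 follows with $c=1/C$ and $C$ sufficiently large. □

### PROOF OF THE CLAIMS IN EXAMPLES 1 AND 2

**Example 1.** Histograms with at most $j$ bins are covered by $jA^j$ $\delta$-balls, where $A$ depends only on $\delta$ and $\Delta$. If $-\ln\pi(k)/k\to\infty$, the remaining mass decays faster than every exponential in $j$. So the prior is light.

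Conversely, let $\mu$ be Lebesgue measure, and condition on $k$ bins with values $a_1,\dots,a_k$. By nondegeneracy and compactness, $\sup_bEe^{-|a_1-b|}\le e^{-2\delta}$ for some $\delta>0$. For any centre $H'$,
$$k\|H-H'\|_\mu=\int_0^1\sum_{i=1}^k\Big|a_i-H'\Big(\frac{i-1+t}k\Big)\Big|\,dt.$$
Jensen's inequality and independence give $Ee^{-k\|H-H'\|_\mu}\le e^{-2\delta k}$. So each $\delta$-ball has conditional mass at most $e^{-\delta k}$, and $\tau(\lfloor e^{\delta k}/2\rfloor)\ge\pi(k)/2$. If $\pi(k)\ge e^{-Kk}$ for some $K$ and infinitely many $k$, the prior is not light.

**Example 2.** In $L^2(\mu)$, write the process as its mean plus $\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$. Here the $\phi_j$ are orthonormal, the $\xi_j$ are independent standard normals, and the $\lambda_j$ are nonincreasing with finite sum $\Lambda$. In particular $j\lambda_j\to0$.

Fix $K\ge1$ and $\delta>0$. By Gaussian concentration, with probability at least $1-2e^{-KJ}$,
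$$\sum_{j\le J}\xi_j^2\le6KJ,\qquad\Big\|\sum_{j>J}\sqrt{\lambda_j}\,\xi_j\phi_j\Big\|_2\le\Big(\sum_{j>J}\lambda_j\Big)^{1/2}+\sqrt{2KJ\lambda_{J+1}}.$$
For large $J$ the second bound is at most $\delta$. The first confines the leading terms to an ellipsoid with semi-axes $s_j=\sqrt{6KJ\lambda_j}$.

Comparing volumes, this ellipsoid is covered by at most $\prod_{j\le J}(2+4s_j/\delta)$ balls of radius $\delta$. By the arithmetic–geometric mean and Cauchy–Schwarz inequalities, that product is at most $A^J$, where $A=2+4\sqrt{6K\Lambda}/\delta$.

Clipping does not increase distances, and the $L^2$ distance dominates $\|\cdot\|_\mu$. So at radius $2\delta$ we have $\tau(N)=O(N^{-K/\ln A})$. Since $K/\ln A\to\infty$ as $K\to\infty$, the prior is light. □
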